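# The Exact Order of Error in the Divergence Approximation for the Gaussian Discriminant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two Gaussian classes with equal priors, Jones showed that the probability of error approaches $\Phi(-\sqrt J/2)$ as the covariances approach one another. Here $J$ is the divergence, and he noted that $8B$, with $B$ the Bhattacharyya distance, may be used in its place. We show that the difference $J-8B$ measures the error of his approximation. For any two distinct nonsingular Gaussians, in any dimension, the probability of error is $\Phi(-\frac12\sqrt{J-R})$, where $R$ lies between universal positive multiples of $(J-8B)(1+1/J)$. We find the best constants in the limit where the covariances merge and $J$ tends to a finite positive value. When the relative eigenvalues are within $\varepsilon$ of one, the worst error of the approximation has order $\varepsilon$. An example shows that no formula built from finitely many moments of the discriminant and finitely many Chernoff coefficients improves this order.

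## I. INTRODUCTION

Features for a two class problem are often judged by a single distance between the classes, which is then converted into a probability of error. We ask how accurate this conversion can be. Throughout, the priors are equal and the class densities $p_1\ne p_2$ are nonsingular Gaussians on $\mathbb R^n$. After an affine change of variables,
$$p_1=N(d,I),\qquad p_2=N\big(0,\operatorname{diag}(\lambda_1,\dots,\lambda_n)\big).$$
The discriminant $h=\log(p_2/p_1)$ has probability of error $P_{\rm error}=\frac12\int\min(p_1,p_2)$. Write $E_1,E_2$ for the class expectations and put
$$J=E_2(h)-E_1(h),\qquad B=-\log\int\sqrt{p_1p_2},\qquad f(v)=\Phi(-\sqrt v/2).$$

For equal covariances, $J=8B$ and $P_{\rm error}=f(J)$. Jones [1] proved that $P_{\rm error}-f(J)\to0$ whenever $\max_k|\lambda_k-1|\to0$, however the dimension grows, and remarked that $8B$ may replace $J$. His argument gives no rate.

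Define the correction $R$ by
$$P_{\rm error}=f(J-R).\tag{1}$$
In this note we first prove that, for every such pair of Gaussians,
$$\frac25\Big(\frac34+\frac1J\Big)(J-8B)\ \le\ R\ \le\ 2\Big(1+\frac4J\Big)(J-8B).\tag{2}$$
Thus the approximation is inaccurate, by a known amount, in every problem with unequal covariances. In particular, Jones's hypothesis is necessary as well as sufficient when $J$ stays away from $0$ and $\infty$. We then show that neither of the factors $\frac25$ and $2$ can be improved past $1$. Finally we give the example described in the abstract.

The relation between $J$ and $P_{\rm error}$ has been studied numerically since Marill and Green [2], whose simulations suggested that $R\ge0$. Hjort [3] tabulates a similar approximation. Tight bounds valid for arbitrary distributions are in [4]. For Gaussians, $1-2P_{\rm error}$ is known up to constant factors [5, 6], which is too coarse to detect $R$.

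The closest results concern Gaussian polynomials. Galatan [7] proves $E|Q|\le\sqrt{2/\pi}\,\|Q\|_2$ on each Wiener chaos, strictly in orders two and higher. In order two, the weak inequality is the limiting form of $R\ge0$ for equal means and $J\to0$. Our Corollary 2 gives the size of the deficit for every centered quadratic polynomial. Nourdin and Peccati [8] determine, up to constants, the total variation distance of a chaos variable from the normal law. Their lower bound concerns a supremum over all events, whereas we need one for a single prescribed quantity.

The lower bound in (2) also does not follow from an Edgeworth expansion. The leading terms of that expansion have opposite signs, and for small $J$ the discriminant need not be nearly normal. We instead integrate along a path of steepest descent. This device is classical for quadratic forms [9], and our uniqueness argument for the path is borrowed from the theory of Stieltjes transforms [10]. The main step is inequality (14), which holds at every point of the path.

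## II. THE MOMENT GENERATING FUNCTION OF THE DISCRIMINANT

The Chernoff coefficient $M(z)=\int p_1^{1-z}p_2^z=E_1(e^{zh})$ is given by a Gaussian integral:
$$-\log M(z)=\frac12\sum_k\Big[\log\big((1-z)\lambda_k+z\big)-(1-z)\log\lambda_k+\frac{z(1-z)d_k^2}{(1-z)\lambda_k+z}\Big].\tag{3}$$
The sum of the two logarithmic terms vanishes at $\lambda_k=1$. Its derivative at $\lambda_k=t$ is
$$\frac{z(1-z)(t-1)}{t\,((1-z)t+z)}.$$
Integrate this from $1$ to $\lambda_k$, and substitute $t=(1+a)/(1-a)$ and $z=(1+\zeta)/2$. We obtain
$$\psi(\zeta):=-\log M\Big(\frac{1+\zeta}2\Big)=\frac18\int\frac{(1-\zeta^2)(1-a^2)}{1-a\zeta}\,d\nu(a).\tag{4}$$
Here $\nu$ is a positive measure on $(-1,1)$. With $a_k=(\lambda_k-1)/(\lambda_k+1)$, the $k$th coordinate contributes to $\nu$ the density $4|a|/(1-a^2)^2$ between $0$ and $a_k$, together with an atom of mass $d_k^2/(1+a_k)$ at $a_k$. Formula (4) continues $\psi$ holomorphically to the plane cut along $(-\infty,-1]$ and $[1,\infty)$.

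Differentiating at $\zeta=\pm1$ and evaluating at $\zeta=0$ gives
$$J=\int d\nu,\qquad S:=E_1(h)+E_2(h)=\int a\,d\nu,\qquad T:=J-8B=\int a^2\,d\nu.\tag{5}$$
Let $\alpha=\max_k|a_k|$. Then
$$S^2\le JT,\qquad \alpha^4\le T\le\alpha^2J,\qquad J\ge\frac{2\alpha^2}{1-\alpha^2}.\tag{6}$$
For the lower bounds on $T$ and $J$, keep only the density contributed by a coordinate with $|a_k|=\alpha$.

Since $\min(1,e^h)=e^{h/2}e^{-|h|/2}$, the Fourier transform of the Cauchy density yields
$$P_{\rm error}=\frac1\pi\int_0^\infty\operatorname{Re}e^{-\psi(iy)}\frac{dy}{1+y^2},\qquad \operatorname{Re}\psi(iy)=\frac{1+y^2}8\int\frac{1-a^2}{1+a^2y^2}\,d\nu.\tag{7}$$
For equal covariances this is Craig's formula [11], which we record with its derivative:
$$f(v)=\frac1\pi\int_0^\infty e^{-v(1+y^2)/8}\frac{dy}{1+y^2},\qquad -f'(v)=\frac1{8\pi}\int_0^\infty e^{-v(1+y^2)/8}dy=\frac{e^{-v/8}}{4\sqrt{2\pi v}}.\tag{8}$$
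Thus $f$ is decreasing and convex. Since $0<P_{\rm error}<\frac12$, equation (1) determines a unique $R<J$.

## III. EXACT ORDER OF THE ERROR OF APPROXIMATION

**Theorem 1:** For any two distinct nonsingular Gaussian classes with equal priors,
$$\frac25\Big(\frac34+\frac1J\Big)T\le R\le2\Big(1+\frac4J\Big)T.$$

**Proof:** If $\alpha=0$, then $R=T=0$. Assume $\alpha>0$. We treat the two bounds separately.

**BOUND (1): The upper bound.**

Put $\tau=T/J$ and $s=\tau/(1-\tau)=T/(8B)$. The function $p\mapsto(1-p)/(1+py^2)$ is convex on $[0,1]$. With $y=\tan\varphi$, Jensen's inequality in (7) gives
$$\operatorname{Re}\psi(iy)\ge\frac{B(1+y^2)}{1+\tau y^2}=\frac B{1-(1-\tau)\sin^2\varphi}.$$
Let $k(\chi)=\exp(-B/\cos^2\chi)$. For $0<\chi<\pi/2$, define $\varphi_\chi\in[\chi,\pi/2]$ by $\sin^2\varphi_\chi=\min\{1,(1+s)\sin^2\chi\}$. By (7) and Fubini's theorem,
$$P_{\rm error}\le\frac1\pi\int_0^{\pi/2}k\big(\arcsin(\sqrt{1-\tau}\,\sin\varphi)\big)\,d\varphi=\frac1\pi\int_0^{\pi/2}\big(-k'(\chi)\big)\varphi_\chi\,d\chi.$$
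Since $\sin2t$ is concave and nonnegative on $[0,\pi/2]$,
$$s\sin^2\chi\ \ge\ \int_\chi^{\varphi_\chi}\sin2t\,dt\ \ge\ (\varphi_\chi-\chi)\sin\chi\cos\chi.$$
Hence $\varphi_\chi\le\chi+s\tan\chi$. Integrating by parts and using (8), we find
$$P_{\rm error}\le f(8B)+8s\,|f'(8B)|.\tag{9}$$

If $s\le B$, convexity bounds the right side by $f(8B-8s)$, so $J-R\ge8B-8s$. The last inequality is trivial if $s>B$. It can be rewritten as $(R-T)(J-T)\le8T$. Since $R-T\le J$,
$$(R-T)J=(R-T)(J-T)+(R-T)T\le8T+JT,$$
which is the upper bound.

**BOUND (2): The lower bound.**

We may assume that $\nu$ has an atom, of mass $\eta>0$, at $0$. Indeed, adjoining a coordinate with $\lambda=1$ and a small mean difference creates such an atom and leaves $T$ and $\alpha$ unchanged. The changes in $J$ and $P_{\rm error}$, and hence in $R$, vanish with that mean difference.

Write $\zeta=\tanh\omega$ with $\omega=\beta+i\varphi$. The strip $|\varphi|<\pi/2$ corresponds to the cut plane, and its upper half corresponds to $\operatorname{Im}\zeta>0$. Put
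$$a=\tanh x,\qquad b=\tanh\beta,\qquad c=\cos\varphi,\qquad y=\tan\varphi.$$

*Step (a). An inequality at points where $\psi$ is real.*

Suppose $0<\varphi<\pi/2$ and $\psi(\zeta)=u$ is real. Formula (4) becomes
$$8u\cosh\omega=\int\frac{d\nu}{\cosh x\,\cosh(\omega-x)}.\tag{10}$$
We have $|\cosh(\omega-x)|^2=c^2+\sinh^2(x-\beta)$. Set
$$G=8uc^2,\qquad w(a)=\frac{c^2}{c^2+\sinh^2(x-\beta)},\qquad W=\int w\,d\nu.$$
Let $\bar a$ and $V$ be the mean and variance of $a$ under the probability measure $w\,d\nu/W$. The real and imaginary parts of (10) read $G=W(1-b\bar a)$ and $Gb=W(\bar a-b)$. Therefore
$$\bar a=\frac{2b}{1+b^2},\qquad G=W(1-b\bar a)=W\sqrt{1-\bar a^2}.\tag{11}$$
In particular $u>0$, the numbers $b$ and $\bar a$ have the same sign, and $|\bar a|/2\le|b|\le|\bar a|$.

Since $\sinh^2(x-\beta)=(a-b)^2/\big((1-a^2)(1-b^2)\big)$, we have
$$1-w\ \ge\ \frac w{c^2}\,\frac{(a-b)^2}{1-a^2}=\frac w{c^2}\Big[b^2+(1+b^2)(a-\bar a)\frac a{1-a^2}\Big].\tag{12}$$
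The function $a/(1-a^2)$ has derivative at least $1$, so its covariance with $a$ under $w\,d\nu/W$ is at least $V$. Integrating (12), and using (11), gives
$$J-W\ge\frac W{c^2}\Big(\frac{\bar a^2}4+V\Big),\qquad W-G\ge\frac{W\bar a^2}2.$$
Let $L(y)=\frac1{4c^2}+\frac12=\frac{3+y^2}4$, and note that $L\le1/c^2$. Adding the last two inequalities, we obtain
$$J-G\ge L\,W(\bar a^2+V)=L\int a^2w\,d\nu.\tag{13}$$
Also $\int a^2(1-w)\,d\nu\le\alpha^2(J-W)\le\alpha^2(J-G)$. Together with (13) this gives $T\le(1/L+\alpha^2)(J-G)$, that is,
$$8uc^2\le J-H(y),\qquad H(y):=\frac{T\,L(y)}{1+\alpha^2L(y)}.\tag{14}$$

*Step (b). For real $u$, the equation $\psi(\zeta)=u$ has at most one root in the upper half plane, counted with multiplicity.*

Write the equation as
$$\frac{8u}{1-\zeta}=\int\frac{(1-a^2)(1+\zeta)}{1-a\zeta}\,d\nu.$$
Put $q_\zeta(a)=(1-\zeta)/(1-a\zeta)$ and $d\tilde\nu=(1-a^2)(1+a)\,d\nu$. Taking the divided difference at two distinct roots, or the derivative at a double root, gives
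$$8u=\int q_{\zeta_1}q_{\zeta_2}\,d\tilde\nu.$$
Suppose that $\zeta_1,\zeta_2$ are such roots in the upper half plane. Their conjugates are also roots. Applying the identity to $(\zeta_1,\bar\zeta_1)$, $(\zeta_2,\bar\zeta_2)$ and $(\zeta_1,\zeta_2)$ gives
$$\int|q_{\zeta_1}-\overline{q_{\zeta_2}}|^2\,d\tilde\nu=8u+8u-16u=0.$$
This is impossible, because $\operatorname{Im}q_\zeta(a)<0$ whenever $\operatorname{Im}\zeta>0$ and $|a|<1$.

*Step (c). The path.*

By (3), $\psi(\zeta)=-\eta\zeta^2/8+O(|\zeta|)$ as $\zeta\to\infty$ in the upper half plane. Apply Rouché's theorem on a disc of large fixed radius about $i\sqrt{8u/\eta}$. For all large $u$ it gives a root
$$\zeta(u)=i\sqrt{8u/\eta}+O(1).\tag{15}$$
By Step (b), roots are unique and simple, so they persist and vary analytically with $u$. Let $(u_0,\infty)$ be the maximal interval of this form on which a root exists. Write the root as $\omega(u)=\beta(u)+i\varphi(u)$. By (15), $\varphi(u)\to\pi/2$ as $u\to\infty$. We claim that $\varphi(u)\to0$ as $u\downarrow u_0$.

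Let $\mathcal I$ be the smallest closed interval containing $0$ and all the $a_k$. By (11), $b\in\mathcal I$ and
$$8u\ge\sqrt{1-\alpha^2}\int\frac{d\nu}{c^2+\sinh^2(x-\beta)}.$$
For each fixed $b\in\mathcal I$, this integral increases to infinity as $c\downarrow0$. For $b=0$ this is due to the atom. For $b\neq0$ it holds because $\nu$ dominates a density bounded below on at least one side of $b$. By Dini's theorem the divergence is uniform on $\mathcal I$.

Consequently, as $u\downarrow u_0$, the point $\omega(u)$ stays in a compact subset of $\{0\le\varphi<\pi/2\}$. A limit point with $\varphi>0$ would be a root at $u_0$, and the interval could then be extended. This proves the claim.

By (7), $\pi P_{\rm error}=\operatorname{Im}\int e^{-\psi}\,d\omega$, taken along the imaginary axis from $0$ to $i\pi/2$. By Cauchy's theorem we may instead follow the real axis, then the curve $\omega(u)$, and then return to the imaginary axis.

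The real segment contributes nothing to the imaginary part. The vertical segment from $\beta(u)$ to $\omega(u)$ contributes $o(1)$ as $u\downarrow u_0$. For the return, take the horizontal segment from $\zeta(u)$ in the $\zeta$ plane, where $d\omega=d\zeta/(1-\zeta^2)$. By (15) its length is bounded and $\operatorname{Re}\psi\to\infty$ on it, so it contributes $o(1)$ as $u\to\infty$. An integration by parts now gives
$$P_{\rm error}=\frac1\pi\int_{u_0}^\infty\varphi(u)\,e^{-u}\,du.\tag{16}$$

*Step (d). Conclusion.*

Fix $\varphi\in(0,\pi/2)$. The continuous function $\varphi(u)$ takes this value, and by (14) it does so only at points $u\le U:=(1+y^2)(J-H(y))/8$. Hence $\varphi(u)>\varphi$ for every $u>U$. Fubini's theorem in (16) gives
$$P_{\rm error}\ge\frac1\pi\int_0^\infty e^{-(1+y^2)(J-H(y))/8}\frac{dy}{1+y^2}.$$
Let $v=J-R>0$, so that the left side is $f(v)$. Factor $e^{-v(1+y^2)/8}$ out of the integrand, apply $e^t\ge1+t$ to the remaining exponential, and use (8). We obtain
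$$0\ge\int_0^\infty e^{-vy^2/8}\big(H(y)-R\big)\,dy.$$
Equivalently, $R\ge E\,H(2|g|/\sqrt v)$ with $g$ standard normal. Thus $R\ge0$ and $v\le J$. Since $H$ is increasing,
$$R\ge T\;E\frac Z{1+\alpha^2Z},\qquad Z=\frac34+\frac{g^2}J.$$
Now $EZ^2=(EZ)^2+2/J^2\le EZ\cdot(\frac34+\frac3J)$. The Cauchy–Schwarz inequality therefore gives
$$R\ge T\,\frac{(EZ)^2}{EZ+\alpha^2EZ^2}\ge T\,\frac{\frac34+\frac1J}{1+\alpha^2(\frac34+\frac3J)}.$$
By (6), $3\alpha^2/J\le\frac32(1-\alpha^2)$, so the denominator is at most $\frac52$. ∎

Below, $\asymp$ means that the two sides are within universal positive factors of each other.

**Corollary 1:** For Gaussian classes as in Theorem 1, the following hold.

(a) $\log\big(P_{\rm error}/f(J)\big)\asymp(J-8B)(1+J^{-3/2})$. Hence, along any sequence of problems, $P_{\rm error}/f(J)\to1$ if and only if the right side tends to $0$.

(b) Along a sequence with $J$ bounded away from $0$ and $\infty$, $P_{\rm error}-f(J)\to0$ if and only if $\max_k|\lambda_k-1|\to0$.

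(c) If $\max_k|\lambda_k-1|\le\varepsilon\le\frac12$, then
$$0\le P_{\rm error}-f(J)\le C\min\{\varepsilon,\ \varepsilon^2/\sqrt J\}$$
with a universal constant $C$.

**Proof:** The usual bounds on Mills' ratio give $|f'(v)|/f(v)\asymp1+v^{-1/2}$. The integral of this over $[J-R,J]$ is $\asymp R(1+J^{-1/2})$, and Theorem 1 gives (a).

In (b), the difference tends to $0$ exactly when $R\to0$. This is equivalent to $T\to0$ by Theorem 1, and hence to $\alpha\to0$ by (6).

In (c) we have $\alpha\le\min\{\varepsilon,\frac13\}$, so $J/9\le B\le J/8$. By (9), convexity, (8) and (6),
$$P_{\rm error}-f(J)\le(T+8s)|f'(8B)|=\frac{T(1+1/B)e^{-B}}{16\sqrt{\pi B}}\le\frac{C\alpha^2}{\sqrt J}.$$
It remains to use $J\ge2\alpha^2$. ∎

For example, take equal means and all $\lambda_k=1+\varepsilon$, with $\varepsilon\to0$. Then $T\sim n\varepsilon^4/16$. Jones's theorem applies for every $n$, but the relative error tends to zero exactly when $n\varepsilon^4\to0$.

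**Corollary 2:** Let $Q$ be a polynomial of degree at most two in finitely many standard normal variables, with mean $0$, variance $\sigma^2>0$ and fourth cumulant $\kappa_4$. Then
$$\frac{\kappa_4}{120\,\sigma^2}\le\sigma^2-\frac\pi2(E|Q|)^2\le\frac{\kappa_4}{6\,\sigma^2}.$$

**Proof:** After a rotation, $Q=\sum[l_k(g_k^2-1)/2-b_kg_k]$. Take $\lambda_k=1+\varepsilon l_k$ and $d_k=\varepsilon b_k$, and let $\varepsilon\to0$. By (5),
$$J/\varepsilon^2\to\sigma^2,\qquad T/\varepsilon^4\to\sum\big(l_k^4/16+b_k^2l_k^2/4\big)=\kappa_4/48.$$
Under class 1, write the observation as $d+g$. Then $(e^h-1)/\varepsilon\to Q$ pointwise, and this family is bounded in $L^2$ because $M(2)-1=O(\varepsilon^2)$. Hence $1-2P_{\rm error}=\frac12E_1|e^h-1|\sim\frac\varepsilon2E|Q|$.

Since $1-2f(v)\sim\sqrt{v/(2\pi)}$ as $v\to0$, we get $(J-R)/\varepsilon^2\to\frac\pi2(E|Q|)^2$. Divide the inequalities of Theorem 1 by $\varepsilon^2$ and pass to the limit. ∎

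## IV. BEST CONSTANTS FOR EIGENVALUES NEAR ONE

Theorem 1 leaves a bounded range for $R/T$. Part of that range really occurs, even in Jones's limit.

**Theorem 2:** Let a sequence of Gaussian problems with equal priors and unequal covariances satisfy $\max_k|\lambda_k-1|\to0$ and $J\to J_0\in(0,\infty)$. Then
$$R=\Big(1+\frac4J\Big)T-\Big(\frac14+\frac3J\Big)\frac{S^2}J+o(T).\tag{17}$$
The possible limits of $R/T$ are exactly the points of $\big[\frac34+\frac1{J_0},\,1+\frac4{J_0}\big]$, and all of them occur with $n=2$.

**Proof:** Constants in this proof may depend on $J_0$. By (7),
$$\operatorname{Re}\psi(iy)\ge\frac{J(1-\alpha^2)(1+y^2)}{8(1+\alpha^2y^2)}.$$
For some $c_0>0$, this is eventually at least $c_0(1+y^2)$ on $y\le1/\alpha$, and at least $c_0/\alpha^2$ on $y\ge1/\alpha$. Since $T\ge\alpha^4$, the second range contributes $o(T)$ to the integrals (7) and (8).

On the first range, use (4) to write $\psi(iy)=J(1+y^2)/8-D$, where
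$$D=\frac{1+y^2}8\Big[-iSy+(1+y^2)\int\frac{a^2\,d\nu}{1-iay}\Big].$$
By (6), $|D|=O\big(\sqrt T(1+y^2)^2\big)$, and
$$\operatorname{Re}\Big(D+\frac{D^2}2\Big)=\frac{(1+y^2)^2}8\Big(T-\frac{S^2y^2}{16}\Big)+O\big((\alpha^2T+T^{3/2})(1+y^2)^4\big).$$
Replacing $e^D$ by $1+D+D^2/2$ changes $e^{-\psi}$ by $O\big(|D|^3e^{-c_0(1+y^2)}\big)$. Therefore
$$P_{\rm error}-f(J)=\frac1{8\pi}\int_0^\infty e^{-J(1+y^2)/8}(1+y^2)\Big(T-\frac{S^2y^2}{16}\Big)dy+o(T).$$
By Theorem 1, $R=O(T)\to0$, so the left side equals $R|f'(J)|+o(T)$. Divide by $|f'(J)|$, using (8). A centered normal variable with variance $4/J$ has fourth moment $48/J^2$, and (17) follows.

Since $0\le S^2\le JT$, every limit of $R/T$ lies in the stated interval. Conversely, fix $p\in[0,1]$ and take
$$\lambda_1=1/\lambda_2\downarrow1,\qquad d_1^2=pJ_0,\qquad d_2^2=(1-p)J_0.$$
Then $J\to J_0$, $T/\alpha^2\to J_0$ and $S/\alpha\to(2p-1)J_0$. Hence $S^2/(JT)\to(2p-1)^2$, which covers $[0,1]$. ∎

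## V. A LOWER BOUND FOR CORRECTED FORMULAS

Corollary 1(c) gives the uniform rate $\varepsilon$ in Jones's theorem. One might hope to improve it by adding skewness, kurtosis or further distances to the formula. No fixed number of these suffices.

**Theorem 3:** Fix an integer $m\ge1$ and real numbers $z_1,\dots,z_l$. There is a constant $c_1>0$ such that, for every sufficiently small $\varepsilon$, two Gaussian problems with equal priors exist in dimension $2(m+l+1)$ with the following properties.

(i) In each, the class means coincide and $\max_k|\lambda_k-1|\le\varepsilon$.

(ii) They have the same $E_1(h^j)$ and $E_2(h^j)$ for $j\le m$, and the same $M(z_1),\dots,M(z_l)$.

(iii) Their probabilities of error differ by at least $c_1\varepsilon$.

Hence every formula in the quantities (ii) errs by at least $c_1\varepsilon/2$ on one of the two problems.

**Proof:** Let $N=m+l+1$ and $\varepsilon\le1$. Given $r_1,\dots,r_N\in(0,\frac12]$, take $d=0$ and $N$ pairs of eigenvalues $\lambda_k,1/\lambda_k$ with $(\lambda_k-1)^2/\lambda_k=\varepsilon^2r_k$. Then (i) holds, and (3) gives
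$$M(z)=\prod_{k=1}^N(1+r_kv)^{-1/2},\qquad v=\varepsilon^2z(1-z).\tag{18}$$
For small $\varepsilon$ this formula is valid at every $z_j$. So every polynomial of degree $N$ with constant term $1$ and all roots real and at most $-2$ defines a problem. Put
$$p(v)=\prod_{k=1}^N\Big(1+\frac v{k+2}\Big),\qquad q(v)=v^{m+1}\prod_{j=1}^l\big(v-\varepsilon^2z_j(1-z_j)\big).$$
The coefficients of $q$ are bounded uniformly in $\varepsilon$. Choose $\gamma>0$, independent of $\varepsilon$, so small that $p+\gamma q$ has the same sign as $p$ at the $N+1$ points $-\frac52,-\frac72,\dots,-N-\frac52$. These signs alternate, so $p+\gamma q$ has $N$ roots below $-\frac52$. Our two problems are those defined by $p$ and by $p+\gamma q$.

By (18), their functions $M$ agree at each $z_j$, and agree to order $m$ at $z=0$ and $z=1$. Since $M^{(j)}(0)=E_1(h^j)$ and $M^{(j)}(1)=E_2(h^j)$, this proves (ii).

In (7), substitute $y=2t/\varepsilon$, so that $v=t^2+\varepsilon^2/4$. The difference between the two probabilities of error is
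$$\frac\varepsilon{2\pi}\int_0^\infty\Big[p(v)^{-1/2}-\big(p(v)+\gamma q(v)\big)^{-1/2}\Big]\frac{dt}v.$$
Because $z_j(1-z_j)\le\frac14$, we have $q(v)\ge t^{2N}$, and the integrand is nonnegative. On $1\le t\le2$ it is bounded below by a positive constant independent of $\varepsilon$. This proves (iii). ∎

Taking $z_1=\frac12$ covers every function of $J$ and $B$. The examples have $J$ of order $\varepsilon^2$. By Corollary 1(c), this is the only range in which Jones's formula can err by as much as a fixed multiple of $\varepsilon$.

We close with the Bhattacharyya form of the approximation. By (1), $P_{\rm error}=f\big(8B-(R-T)\big)$. For $J\le\frac14$, Theorem 1 gives $R-T\asymp R$, so using $8B$ does not change the order of the correction. In the limit of Theorem 2, the possible limits of $(R-T)/T$ fill the interval $\big[\frac1{J_0}-\frac14,\frac4{J_0}\big]$. In that limit, $f(8B)$ eventually underestimates the probability of error when $J_0<4$, and can fall on either side of it when $J_0>4$.

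## REFERENCES

[1] L. K. Jones, "Some Remarks on the Gaussian Discriminant," Technical Note 1980-47, M.I.T. Lincoln Laboratory (1980).

[2] T. Marill and D. M. Green, "On the effectiveness of receptors in recognition systems," IEEE Trans. Inform. Theory 9, 11–17 (1963).

[3] N. L. Hjort, "Notes on the Theory of Statistical Symbol Recognition," arXiv:2606.11726.

[4] I. Sason, "Tight bounds for symmetric divergence measures and a refined bound for lossless source coding," arXiv:1403.7164.

[5] L. Devroye, A. Mehrabian and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693.

[6] J. Arbas, H. Ashtiani and C. Liaw, "Polynomial time and private learning of unbounded Gaussian mixture models," Proc. ICML (2023).

[7] A. Galatan, "Sharp moment comparisons for Gaussian chaoses," arXiv:2612.29892.

[8] I. Nourdin and G. Peccati, "The optimal fourth moment theorem," Proc. Amer. Math. Soc. 143, 3123–3133 (2015).

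[9] S. O. Rice, "Distribution of quadratic forms in normal random variables: evaluation by numerical integration," SIAM J. Sci. Statist. Comput. 1, 438–448 (1980).

[10] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," J. Multivariate Anal. 54, 175–192 (1995).

[11] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," Proc. IEEE MILCOM, 571–575 (1991).
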